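# Rounding Any CSP Without Surgery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raghavendra and Steurer proved that a single rounding scheme attains the integrality gap curve of the basic semidefinite program (SDP), up to an arbitrarily small error, for every constraint satisfaction problem (CSP) with fixed arity, fixed alphabet and bounded payoffs. The hard step in their proof turns a nearly feasible SDP solution into a feasible one. It orthogonalizes, rescales and rotates the vectors of each variable, and then corrects the local distributions in a Fourier basis.

We give a self-contained proof of their theorem in which this step consists of two explicit identities. The main observation is that the vectors of one variable can be made orthogonal at no cost, provided their inner products are nonnegative. Appending one constant coordinate ensures this, and also leaves enough room to correct the local distributions. The approximation guarantee and the running time bound are those of the original theorem, and our version of the algorithm is deterministic. The loss in the repair step becomes linear in the infeasibility, where the original bound has a square root.

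*Keywords:* constraint satisfaction, semidefinite programming, rounding, integrality gap, variable folding.

## 1. Introduction

An approximation algorithm based on a convex relaxation has to convert a fractional solution into an integral one. When its output is measured against the value of the relaxation, the integrality gap limits what it can guarantee. One would like to reach this limit efficiently.

For constraint satisfaction problems, the standard relaxation is the *basic SDP*, which generalizes the Max Cut relaxation of Goemans and Williamson [6]. Raghavendra [9] showed that its integrality gap determines the approximability of every CSP under the Unique Games Conjecture. (A recent preprint [8] announces a proof of that conjecture. Nothing here depends on it.)

Raghavendra and Steurer [10] then showed unconditionally that the gap can be attained. Their algorithm projects the SDP vectors to constant dimension, merges variables whose projections are close, and solves the merged instance exhaustively. Steurer [11] combined this scheme with a near-linear time SDP solver. Yoshida [12] adapted it to linear programs, again using Fourier analysis to restore feasibility. Gärtner and Matoušek [5, Chapter 13] give a textbook account for Max Cut and Boolean CSPs.

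Projection and merging leave the SDP constraints slightly violated, and most of the analysis in [10] goes into repairing them. This paper replaces that part of the argument, for all arities and alphabets.

### 1.1. Results

Write $\mathrm{opt}(\mathcal P)$ for the optimum of an instance $\mathcal P$ and $\mathrm{sdp}(\mathcal P)$ for the value of its basic SDP. The *integrality gap curve* of a CSP $\Lambda$ is
$$S_\Lambda(c)=\inf\{\mathrm{opt}(\mathcal P):\ \mathcal P\text{ is an instance of }\Lambda,\ \mathrm{sdp}(\mathcal P)\ge c\}.$$
In [10] the infimum is taken over instances with $\mathrm{sdp}(\mathcal P)=c$. The two definitions agree whenever such an instance exists (Appendix 6.2).

**Theorem 1.1** (Raghavendra and Steurer [10]). *Let $\Lambda$ be a CSP with arity $k$, alphabet $[q]$ and payoffs in $[-1,1]$, and let $0<\varepsilon\le1$. There is a deterministic algorithm that, given an instance of $\Lambda$ with SDP value $c$, finds an assignment of value at least*
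$$S_\Lambda(c-\varepsilon)-\varepsilon .$$
*On inputs of length $N$ it takes time $\mathrm{poly}(N)+\exp(\exp(\mathrm{poly}(kq/\varepsilon)))$.*

The algorithm in [10] is randomized. We remove the randomness by a standard use of limited independence.

The proof also sharpens the robustness theorem of [10, Theorem 4.6], where the loss is $\sqrt\eta\cdot\mathrm{poly}(kq)$.

**Theorem 1.2.** *Let $\mathcal P$ be an instance of a CSP as in Theorem 1.1. Suppose that a unit vector $v_0$, vectors $v_{i,a}$ and local probability distributions $\mu_P$ satisfy each of the SDP equations (2) and (3) below up to an additive error $\eta$, and have objective value $\alpha$. Then $\mathrm{sdp}(\mathcal P)\ge\alpha-4k^2q^4\eta$.*

## 2. Proof Overview

We keep the outer plan of [10]. Suppose that the variables can be merged into constantly many classes without lowering the SDP value by more than $\varepsilon$. The merged instance then has optimum at least $S_\Lambda(c-\varepsilon)$ by definition, and exhaustive search finds that optimum. The classes come from a random projection followed by a grid, and the few constraints distorted by the projection are discarded.

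What remains is to make the merged SDP solution exactly feasible. There are three requirements.

*The $q$ vectors of each variable must sum to a common unit vector.* In [10] this is restored by rescaling and rotating. We arrange that it is never lost. Projection is linear, a normalized sign matrix preserves the length of a coordinate vector, and we represent each class by one of its own members.

*The $q$ vectors of each variable must be orthogonal.* In [10] this is restored by the Gram–Schmidt process, which calls for perturbation estimates. We use the identity
$$\langle y+z,\ y'-z\rangle=\langle y,y'\rangle-\|z\|^2\qquad\text{for } z\perp y,y' .$$
With $z$ in a new direction, it cancels any nonnegative inner product. It preserves the sum $y+y'$ and the inner products of $y$ and $y'$ with all other vectors.

*The inner products within a constraint must be the marginals of a distribution.* We write down a signed measure whose marginals are exactly the errors, and add it to the old distribution.

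The last two corrections each need a nonnegativity condition, and one shift supplies both. We append the coordinate $\sqrt t$ to each variable's vectors. This raises their inner products by $t$, which corresponds to adding a constant to each local distribution. We never have to estimate how far the repair moves a vector.

Several ingredients are borrowed. Mixing in the uniform distribution is the smoothing idea of [9], [10]. Alon, Goldreich and Mansour [2] used related corrections for almost $k$-wise independent distributions. Our signed measure is the Fourier correction of [10] written without a basis, in the style of the Hoeffding decomposition [7]. Padding vectors in new directions to fix their *lengths* is standard for Boolean problems; see [4] for a recent example. The estimate for sign matrices is that of Alon, Matias and Szegedy [3]. Our contribution is to use cancellation and the common shift to eliminate the "surgery" step of [10].

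## 3. Preliminaries

### 3.1. Constraint Satisfaction Problems

A CSP of arity $k$ over $[q]=\{1,\dots,q\}$ is a family $\Lambda$ of functions $f\colon[q]^k\to[-1,1]$. A *constraint* on a variable set $V$ has the form $P(x)=f(x_{i_1},\dots,x_{i_k})$, with $f\in\Lambda$ and $i_1,\dots,i_k\in V$. As in [10], a variable may be repeated. We put $V(P)=\{i_1,\dots,i_k\}$.

An *instance* $\mathcal P$ is a finite list of constraints with positive weights summing to one, which we view as a probability distribution. An assignment $x\in[q]^V$ has *value* $\mathbb E_{P\sim\mathcal P}P(x)$, and $\mathrm{opt}(\mathcal P)$ is the largest such value. Variables that occur in no constraint are ignored.

### 3.2. SDP Relaxation

The basic SDP, called $\mathrm{SDP}_{\mathrm{gen}}$ in [10], has a unit vector $v_0$, a vector $v_{i,a}$ for each $i\in V$ and $a\in[q]$, and a probability distribution $\mu_P$ on $[q]^{V(P)}$ for each constraint $P$. It is the program
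$$\text{maximize}\quad \mathbb E_{P\sim\mathcal P}\,\mathbb E_{x\sim\mu_P}P(x)\tag{1}$$
subject to the following, for all $P$, all $i,j\in V(P)$ (including $i=j$) and all $a,b\in[q]$:
$$\langle v_{i,a},v_{j,b}\rangle=\mu_P\{x_i=a,\ x_j=b\},\tag{2}$$
$$\langle v_{i,a},v_0\rangle=\mu_P\{x_i=a\}.\tag{3}$$
Splitting a constraint into several copies does not change the SDP value, because the local distributions of the copies can be averaged.

Every feasible solution has $\|v_{i,a}\|\le1$. It also satisfies
$$\sum_{a}v_{i,a}=v_0\qquad\text{for all } i,\tag{4}$$
since (2) and (3) give $\|v_0-\sum_a v_{i,a}\|^2=1-2+1=0$.

Like [10], we use the standard fact that a feasible solution of value at least $\mathrm{sdp}(\mathcal P)-\delta$ can be computed in time $\mathrm{poly}(N,q^k,1/\delta)$.

## 4. Rounding General CSPs

**Variable folding.** For a map $\phi\colon V\to V$, the *folded instance* $\mathcal P/\phi$ is obtained by substituting $x_{\phi(i)}$ for $x_i$ in every constraint. It is again an instance of $\Lambda$. An assignment $x$ has the same value in $\mathcal P/\phi$ as $x\circ\phi$ has in $\mathcal P$.

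**Theorem 4.1.** *Let $0<\varepsilon\le1$. Given a feasible SDP solution of value $\alpha$ for $\mathcal P$, one can compute in time $\mathrm{poly}(N,kq/\varepsilon)$ a list of maps $\phi\colon V\to V$, each with $|\phi(V)|\le\exp(\mathrm{poly}(kq/\varepsilon))$, with the following property. For some $\phi$ in the list and some instance $\mathcal P'$ of $\Lambda$ on $V$:*

1. *the values of any assignment in $\mathcal P$ and in $\mathcal P'$ differ by at most $\varepsilon$;*
2. *$\mathrm{sdp}(\mathcal P'/\phi)\ge\alpha-\varepsilon/2$.*

*Proof of Theorem 1.1.* Compute a feasible solution of value $\alpha\ge c-\varepsilon/2$, and then the list from Theorem 4.1. For every $\phi$ in the list and every $x\in[q]^{\phi(V)}$, evaluate $x\circ\phi$ on $\mathcal P$. Output the best assignment found.

For the pair $\phi,\mathcal P'$ of Theorem 4.1 we have $\mathrm{sdp}(\mathcal P'/\phi)\ge c-\varepsilon$. So the output has value at least
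$$\mathrm{opt}(\mathcal P'/\phi)-\varepsilon\ \ge\ S_\Lambda(c-\varepsilon)-\varepsilon .$$
The running time is $\mathrm{poly}(N)\cdot\exp(\exp(\mathrm{poly}(kq/\varepsilon)))$. This is within the stated bound because $AB\le A^2+B^2$. ∎

**Construction of the maps.** Set
$$\gamma=\frac{\varepsilon}{100k^2q^2},\qquad d=\left\lceil\frac{2k^2q^2}{\gamma^3}\right\rceil .$$
Choose coordinates in which the SDP vectors lie in $\mathbb R^D$, with $D\le q|V|+1$, and $v_0=(1,0,\dots,0)$.

Let $\mathcal G$ be a list of $O((dD)^4)$ matrices of size $d\times D$ with entries $\pm1/\sqrt d$, such that the signs of a uniformly random $G\in\mathcal G$ are unbiased and 4-wise independent. The usual construction indexes the entries by distinct elements of a field of characteristic two and size at most $2dD$. Each polynomial of degree at most three over this field gives a matrix, whose signs are the first bits of the polynomial's values.

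Each $G\in\mathcal G$ defines a map $\phi$ as follows.

1. *Project.* Put $u_{i,a}=Gv_{i,a}$ and $u_0=Gv_0$. Call a variable $i$ *short* if $\|u_{i,a}\|\le2$ for all $a$.
2. *Classify.* Tile $\mathbb R^d$ by half-open cubes of side $\gamma/\sqrt d$. Two short variables $i,j$ are in the same class if, for every $a$, the vectors $u_{i,a}$ and $u_{j,a}$ lie in the same cube. The variables that are not short form one further class.
3. *Fold.* Choose one member of each class, and let $\phi$ map the whole class to that member.

There are at most $1+(4\sqrt d/\gamma+2)^{dq}=\exp(\mathrm{poly}(kq/\varepsilon))$ classes. Since $u_0$ is the first column of $G$, and (4) is preserved by linear maps, we have exactly
$$\|u_0\|=1,\qquad\sum_a u_{i,a}=u_0\quad\text{for all } i.\tag{5}$$

### 4.1. Dimension Reduction

The following second moment bound is proved in Appendix 6.1.

**Lemma 4.2.** *If $x,y\in\mathbb R^D$ have norm at most one, then*
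$$\Pr_{G\in\mathcal G}\big\{|\langle Gx,Gy\rangle-\langle x,y\rangle|>\gamma\big\}\le\frac{2}{d\gamma^2}.$$

Call a constraint $P$ *good* for $G$ if
$$|\langle u_{i,a},u_{j,b}\rangle-\langle v_{i,a},v_{j,b}\rangle|\le\gamma\qquad\text{for all } i,j\in V(P),\ a,b\in[q].$$
By a union bound, each constraint fails to be good with probability at most $2k^2q^2/(d\gamma^2)\le\gamma$. Hence there is a $G\in\mathcal G$ for which the good constraints have total weight at least $1-\gamma$. We fix this $G$ and its map $\phi$.

### 4.2. Discretization

**Lemma 4.3.** *If $P$ is good, then for all $i,j\in V(P)$ and $a,b\in[q]$,*
$$\big|\langle u_{\phi(i),a},u_{\phi(j),b}\rangle-\mu_P\{x_i=a,\ x_j=b\}\big|\le5\gamma .$$

*Proof.* Each $i\in V(P)$ is short, because $\|u_{i,a}\|^2\le1+\gamma$. So $u_{i,a}$ and $u_{\phi(i),a}$ have norm at most $2$ and are at distance at most $\gamma$. Replacing $i,j$ by $\phi(i),\phi(j)$ therefore changes $\langle u_{i,a},u_{j,b}\rangle$ by at most $4\gamma$. Now use the definition of a good constraint and (2). ∎

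The algorithm uses the vectors only to form the classes, so finite precision suffices. If the classes are formed from approximations within $\gamma/10$ of the $u_{i,a}$, then the distances in this proof are at most $1.2\gamma$ and the norms are at most $1.1$. The lemma still holds.

### 4.3. Robustness of the Relaxation

An *$\eta$-approximate solution* consists of a unit vector $v_0$, vectors $v_{i,a}$ and probability distributions $\mu_P$ that satisfy (4) exactly and each equation (2) up to an additive error $\eta$. Its value is given by (1). We prove the next theorem in Section 5.

**Theorem 4.4.** *An instance that has an $\eta$-approximate solution of value $\alpha$ has SDP value at least $\alpha-4k^2q^2\eta$.*

### 4.4. Proof of Theorem 4.1

Let $\mathcal P'$ be $\mathcal P$ conditioned on the constraint being good. This conditioning changes the expectation of any $[-1,1]$-valued function by at most $2\gamma$. That proves the first assertion. It also shows that the distributions $\mu_P$ have value at least $\alpha-2\gamma$ on $\mathcal P'$.

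Put $\eta=5\gamma$. We define a solution for $\mathcal P'/\phi$ whose vectors are $u_0$ and the $u_{\phi(i),a}$. For a good constraint $P$, select one variable of $V(P)$ from each class that meets $V(P)$. The local distribution of the folded constraint draws $x\sim\mu_P$ and gives $\phi(j)$ the value $x_j$, for each selected $j$. By (5) and Lemma 4.3, this solution is $\eta$-approximate.

The folded constraint has payoff $P(x)$ unless some $i\in V(P)$ disagrees in $x$ with the selected variable $j$ of its class. Since $\phi(i)=\phi(j)$, Lemma 4.3 places both $\mu_P\{x_i=a\}$ and $\mu_P\{x_i=a,\ x_j=a\}$ within $\eta$ of $\|u_{\phi(i),a}\|^2$. Summing their difference over $a$ gives $\mu_P\{x_i\ne x_j\}\le2q\eta$.

There are at most $k$ choices of $i$, and a disagreement costs at most $2$. So the solution has value at least $\alpha-2\gamma-4kq\eta$. By Theorem 4.4,
$$\mathrm{sdp}(\mathcal P'/\phi)\ \ge\ \alpha-2\gamma-4kq\eta-4k^2q^2\eta\ \ge\ \alpha-42k^2q^2\gamma\ \ge\ \alpha-\varepsilon/2 .\qquad∎$$

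## 5. Shifting & Cancelling

The first lemma corrects the vectors, and the second corrects the distributions.

**Lemma 5.1** (Cancellation). *Let $y_0$ and $y_{i,a}$ be vectors with $\langle y_{i,a},y_{i,b}\rangle\ge0$ for all $i$ and all $a\ne b$. In a larger space, the $y_{i,a}$ can be modified so that all these inner products vanish, while the following quantities stay unchanged:*
$$\sum_a y_{i,a},\qquad\langle y_{i,a},y_0\rangle,\qquad\langle y_{i,a},y_{j,b}\rangle\quad(i\ne j).$$

*Proof.* For each $i$ and each pair $a<b$ in turn, take a vector $z$ in a new coordinate direction with $\|z\|^2=\langle y_{i,a},y_{i,b}\rangle$. Add $z$ to $y_{i,a}$ and subtract it from $y_{i,b}$. Their inner product becomes zero and their sum is unchanged. No other inner product between two differently indexed vectors changes. ∎

A *marginal* of a function $\sigma\colon[q]^r\to\mathbb R$ is obtained by summing over the remaining coordinates.

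**Lemma 5.2** (Prescribed marginals). *Let $1\le r\le k$. For $i,j\in[r]$, let $\Delta_{ij}\colon[q]^2\to[-\eta,\eta]$ and $\Delta_i\colon[q]\to\mathbb R$ satisfy*
$$\Delta_{ij}(a,b)=\Delta_{ji}(b,a),\qquad\sum_b\Delta_{ij}(a,b)=\Delta_i(a),\qquad\sum_a\Delta_i(a)=0 .$$
*Then the function*
$$\sigma(x)=q^{2-r}\Big(\sum_{i<j}\Delta_{ij}(x_i,x_j)-\frac{r-2}{q}\sum_i\Delta_i(x_i)\Big)\tag{6}$$
*has marginal $\Delta_{ij}$ on each pair $i\ne j$ and marginal $\Delta_i$ on each coordinate $i$. Moreover, $|\sigma(x)|\le2k^2\eta\,q^{2-r}$ for all $x$.*

*Proof.* If $r=1$, then $\sigma=\Delta_1$. For $r\ge2$, fix $i\ne j$, $x_i=a$ and $x_j=b$. The marginal at $(a,b)$ is the average of the bracket in (6) over the other $r-2$ coordinates.

The pair $\{i,j\}$ contributes $\Delta_{ij}(a,b)$. Each of the $r-2$ other pairs containing $i$ contributes $\Delta_i(a)/q$, and the term $i$ of the second sum cancels these. The same holds for $j$. All remaining terms average to zero. This gives the pair marginals, and summing over $b$ gives the single ones.

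Finally, $|\Delta_i|\le q\eta$, so the bracket has absolute value at most $\big(\binom r2+r|r-2|\big)\eta\le2k^2\eta$. ∎

### 5.1. Proof of Theorem 4.4

Let $v_0,\{v_{i,a}\},\{\mu_P\}$ be an $\eta$-approximate solution of value $\alpha$. Put $t=2k^2\eta$ and $\lambda=q^2t$.

*Vectors.* Append one coordinate:
$$y_{i,a}=(v_{i,a},\ \sqrt t\,),\qquad y_0=(v_0,\ q\sqrt t\,).$$
Then $\sum_a y_{i,a}=y_0$ and $\|y_0\|^2=1+\lambda$. For $a\ne b$ the event $\{x_i=a,\ x_i=b\}$ is empty, so $\langle y_{i,a},y_{i,b}\rangle\ge-\eta+t\ge0$. Apply Lemma 5.1, and keep the names $y_{i,a}$ for the modified vectors.

*Distributions.* Fix a constraint $P$, and identify $V(P)$ with $[r]$. Consider the errors
$$\Delta_{ij}(a,b)=\langle v_{i,a},v_{j,b}\rangle-\mu_P\{x_i=a,\ x_j=b\},\qquad\Delta_i(a)=\langle v_{i,a},v_0\rangle-\mu_P\{x_i=a\}.$$
By (4) and $\|v_0\|=1$, they satisfy the hypotheses of Lemma 5.2. With $\sigma$ as in (6), define
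$$\nu_P(x)=\mu_P(x)+\sigma(x)+t\,q^{2-r}.$$
The bound on $\sigma$ gives $\nu_P\ge\mu_P\ge0$. Since $\sigma$ sums to zero, $\nu_P$ has total mass $1+\lambda$.

*Feasibility.* By the two lemmas,
$$\nu_P\{x_i=a\}=\langle v_{i,a},v_0\rangle+qt=\langle y_{i,a},y_0\rangle,$$
$$\nu_P\{x_i=a,\ x_j=b\}=\langle v_{i,a},v_{j,b}\rangle+t=\langle y_{i,a},y_{j,b}\rangle\qquad(i\ne j).$$
The equation $\nu_P\{x_i=a,\ x_i=b\}=\langle y_{i,a},y_{i,b}\rangle$ holds as well. For $a\ne b$, both sides vanish. For $a=b$, it is the first equation above, because orthogonality and $\sum_b y_{i,b}=y_0$ give $\|y_{i,a}\|^2=\langle y_{i,a},y_0\rangle$.

Dividing all vectors by $\sqrt{1+\lambda}$ and all measures by $1+\lambda$ therefore gives a feasible solution.

*Value.* The measure $\nu_P-\mu_P$ is nonnegative and has mass $\lambda$, and payoffs lie in $[-1,1]$. So the new solution has value at least
$$\frac{\alpha-\lambda}{1+\lambda}\ \ge\ \alpha-2\lambda\ =\ \alpha-4k^2q^2\eta .\qquad∎$$

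This completes the proof of Theorem 1.1.

### 5.2. Proof of Theorem 1.2

Associate $v_0$ with the constant function $1$, and $v_{i,a}$ with the indicator of $x_i=a$. Within any constraint $P$, the inner product of two of these vectors is within $\eta$ of the $\mu_P$-expectation of the product of their functions.

Replace each $v_{i,q}$ by $v_0-\sum_{a<q}v_{i,a}$, so that (4) holds exactly. The new vector is a signed sum of $q$ old ones, and the same signed sum of their functions is the indicator of $x_i=q$. By bilinearity, (2) now holds up to an error $q^2\eta$. The distributions are unchanged, so we have a $q^2\eta$-approximate solution of value $\alpha$. Apply Theorem 4.4. ∎

## 6. Appendix

### 6.1. Proof of Lemma 4.2

This is the variance computation of [3]; see [1] for background on limited independence. Write the entries of $G$ as $g_{\ell s}/\sqrt d$. Since $g_{\ell s}^2=1$,
$$\langle Gx,Gy\rangle-\langle x,y\rangle=\frac1d\sum_{\ell=1}^d\sum_{s<s'}(x_sy_{s'}+x_{s'}y_s)\,g_{\ell s}g_{\ell s'} .$$
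By 4-wise independence, the products $g_{\ell s}g_{\ell s'}$ are orthonormal random variables. The second moment of the right side is therefore
$$\frac1d\sum_{s<s'}(x_sy_{s'}+x_{s'}y_s)^2\ \le\ \frac2d\sum_{s\ne s'}x_s^2y_{s'}^2\ \le\ \frac2d .$$
Chebyshev's inequality gives the claim. ∎

### 6.2. The Two Definitions of the Gap Curve

This section is needed only to match our statement with that of [10]. Suppose that some instance $\mathcal Q$ has SDP value exactly $c$, and let $\mathcal P$ be any instance with $\mathrm{sdp}(\mathcal P)\ge c$. It suffices to find an instance with SDP value exactly $c$ and optimum at most $\mathrm{opt}(\mathcal P)$.

If $\mathrm{opt}(\mathcal P)\ge c$, take $\mathcal Q$. Otherwise, form $\mathcal P_0$ by replacing all variables of $\mathcal P$ with a single new variable. In a one-variable instance, (3) forces all local distributions to coincide. Hence
$$\mathrm{sdp}(\mathcal P_0)=\mathrm{opt}(\mathcal P_0)\le\mathrm{opt}(\mathcal P)<c .$$
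The instances $\mathcal P$ and $\mathcal P_0$ share no variables, so both the SDP value and the optimum of the mixture $\theta\mathcal P+(1-\theta)\mathcal P_0$ are affine in $\theta$. For some $\theta\in(0,1]$ the mixture has SDP value exactly $c$, and its optimum is at most $\mathrm{opt}(\mathcal P)$. ∎
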